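# Extreme Treatment Effects under Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized extreme treatment effect of Tan, Blanchet and Syrgkanis measures how a treatment changes losses when the norm of a heavy-tailed vector $U\in\mathbb R^d_+$ is large. But which norm? We show that the choice can reverse the sign of the effect, and we study the largest ratio of treated to untreated extreme loss over all monotone norms. Let $\beta$ be the tail index and $\alpha$ the growth exponent of the loss. For a discrete spectral measure, this worst case is the value of an explicit convex program if $\beta-\alpha\ge1$, and it is NP-hard to compute if $\beta-\alpha<1$. Our main result is the minimax rate for estimating it from $k$ exceedances. For Lipschitz outcome models and arbitrary spectral measures, the rate is
$$k^{-\min\{1/2,\ 3/(d+1),\ 2/(d-2)\}}$$
up to logarithmic factors. For $d\ge6$ this is polynomially faster than the plug-in estimator, and faster than the ratio can be estimated for all norms at once.

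## 1 Introduction

Suppose that we want to know whether a sea wall reduces losses in extreme storms. A storm is a vector $U$ of wind speed, rainfall and surge, so we must first say which storms are extreme. One analyst adds the coordinates. Another does the same in different units. A third asks whether any coordinate exceeds its warning level. Each uses an event $\{N(U)>t\}$, for a different norm $N$.

Tan et al. (2025) introduced the Normalized Extreme Treatment Effect (NETE) for such problems and estimated it for the $\ell_1$-norm. In extreme value theory the norm is usually a matter of convenience, because regular variation for one norm implies it for all. The NETE has no such invariance. Section 4 gives a treatment that is beneficial under the $\ell_1$-norm in every system of units, yet harmful under the maximum norm. We therefore ask: **when is a treatment beneficial under every norm, and how accurately can data tell?**

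The obvious method is to estimate the effect for every norm and report the worst value. Norms are convex functions on a simplex of dimension $d-1$, so in high dimensions this costs $k^{-2/(d-1)}$. It turns out that one can do better. Our contributions are the following.

1. We identify the NETE under every monotone norm and reduce the question to one number $\rho^*$. For discrete spectral measures, we show that computing it changes from a convex problem to an NP-hard one at $\beta-\alpha=1$ (Theorem 3.2).
2. We construct a finite set of norms that contains a nearly worst norm for every Lipschitz outcome model and every spectral measure (Proposition 3.3). Maximizing a doubly robust estimate over this set gives the rate in the abstract (Theorem 3.4).
3. We prove a matching lower bound, up to logarithms, in every dimension and for all $0\le\alpha<\beta$ (Theorem 3.5). We also prove that the obvious method is polynomially slower for $d\ge6$ (Proposition 3.7).

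**Related Work.** The estimand and the outcome model come from Tan et al. (2025), who build on Zhang et al. (2023) and Chernozhukov et al. (2018). It is classical that a change of norm reweights the spectral measure (Beirlant et al., 2004), and our identification formula is a consequence. Mainik and Rüschendorf (2010) and Corradini and Strokorb (2022) study orderings of multivariate extremes. Our convex program is in the tradition of Strassen (1965). For $\beta-\alpha=1$ it is a finite, monotone variant of the theorem on sublinear functions in Choné et al. (2022); see also Schrott and Toneian (2023).

The closest statistical work concerns the convex order. Kim et al. (2024) test it using Wasserstein projections. Domingo-Enrich et al. (2022) bound the plug-in error for a supremum over convex functions in dimension $m$ by $k^{-2/m}$. Here the two measures being compared have a Lipschitz density ratio, and we determine how much this improves the exponent. Hundrieser et al. (2024) find faster rates in optimal transport when one support has low dimension, whereas we allow full support. Kur et al. (2020) show that least squares is suboptimal for the different task of estimating a convex regression function. Our lower bound uses the moment-matching method of Lepski et al. (1999) and Juditsky and Nemirovski (2002).

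## 2 Preliminary

**Causal Inference.** We observe $n$ i.i.d. copies of $(X,D,Y,U)$. Here $X$ is a covariate, $D\in\{0,1\}$ is the treatment, $Y=Y(D)$ is the loss, and $U\in\mathbb R^d_+$ with $d\ge2$ is the extreme noise. Throughout, $c\in(0,1/2)$ and $L>0$ are constants.

**Assumption 2.1 (Exogeneity and overlap).** $U$ is independent of $(X,D)$, and $Y(a)\perp D\mid(X,U)$ for $a=0,1$. The propensity $p(x)=P(D=1\mid X=x)$ lies in $[c,1-c]$.

We state exogeneity given $(X,U)$, and not only given $X$, because the estimand conditions on an event about $U$.

**Extreme Value Theory.** Let $\|\cdot\|$ be the $\ell_1$-norm and $\mathbb S=\{\omega\in\mathbb R^d_+:\|\omega\|=1\}$. Put $R=\|U\|$ and $\Theta=U/R$, and let $S_t$ be the law of $\Theta$ given $R>t$.

**Assumption 2.2 (Regular variation).** As $t\to\infty$, the law of $(R/t,\Theta)$ given $R>t$ converges weakly to $\beta r^{-\beta-1}dr\otimes S$ on $[1,\infty)\times\mathbb S$. The spectral measure $S$ satisfies $\int\omega_j\,dS\ge c$ for every $j$.

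**Assumption 2.3 (Asymptotic homogeneity).** Let $f(x,a,u)=\mathbb E[Y\mid X=x,D=a,U=u]$. There are a known $\alpha\in[0,\beta)$ and a function $g$ with values in $[c,1/c]$, $L$-Lipschitz in $\omega$, such that
$$e(t):=\sup_{r>t}\ \sup_{x,a,\omega}\big|r^{-\alpha}f(x,a,r\omega)-g(x,a,\omega)\big|\to0 .$$
Moreover, $\mathbb E[Y^2\mid X,D,U]\le c^{-2}R^{2\alpha}$ on $\{R>1\}$.

The lower bounds on $g$ and on $\int\omega_j\,dS$ say that mean losses are positive and that every coordinate takes part in extremes. We assume no smoothness of $S$.

**Notations.** We write $q=\beta-\alpha$ and $g_a(\omega)=\mathbb E\,g(X,a,\omega)$. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_i$, and $W_1$ is the Wasserstein distance. Inequalities between vectors are coordinatewise. Constants $C$, and those in $O(\cdot)$, $\gtrsim$ and $\asymp$, depend only on $d,\alpha,\beta,c,L$. The symbol $\tilde O$ also hides powers of $\log k$. With $2/0=\infty$,
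$$r_d=\min\Big\{\frac12,\ \frac3{d+1},\ \frac2{d-2}\Big\}.$$

## 3 Treatment Effect under the Worst Norm

### 3.1 A Norm-Free Estimand

For a nonempty compact set $\Lambda\subset\mathbb R^d_+$, let $H_\Lambda(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$. We call every nonzero function $N=H_\Lambda$ on $\mathbb R^d_+$ a *norm*. These are the monotone seminorms. They include all weighted $\ell_p$-norms. The degenerate ones are limits of the genuine norms $N+\epsilon\|\cdot\|$, so including them changes no supremum below. We also use the normalized class
$$\mathcal N=\{H_\Lambda:\ \Lambda\subset\Delta,\ H_\Lambda(\mathbf 1)\ge1/2\},\qquad \Delta=\{\lambda\in\mathbb R^d_+:\|\lambda\|\le1\}.$$
It contains every norm with $N(\mathbf 1)=1$.

The NETE under $N$ is
$$\theta(N)=\lim_{t\to\infty}t^{-\alpha}\,\mathbb E[Y(1)-Y(0)\mid N(U)>t].$$
Its size changes when $N$ is rescaled, so we compare norms through the ratio
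$$\rho(N)=\lim_{t\to\infty}\frac{\mathbb E[Y(1)\mid N(U)>t]}{\mathbb E[Y(0)\mid N(U)>t]},\qquad\rho^*=\sup_N\rho(N).$$
For example, $\rho^*=0.8$ means that treatment cuts extreme losses by at least 20 percent, whichever norm defines them. The best case is obtained by exchanging the two arms.

### 3.2 Identification and Estimation

**Proposition 3.1 (Identification).** *Under Assumptions 2.1–2.3, put $A_a(N)=\int g_aN^q\,dS$. Then*
$$\theta(N)=\frac{\beta}{q}\cdot\frac{A_1(N)-A_0(N)}{\int N^\beta\,dS},\qquad \rho(N)=\frac{A_1(N)}{A_0(N)}.$$
*In particular, $\theta(N)\le0$ for every norm if and only if $\rho^*\le1$.*

In the linear factor model used by Tan et al., $S$ has finitely many atoms $\omega_1,\dots,\omega_m$. Write $s_i^a=g_a(\omega_i)S(\{\omega_i\})$ for the loss of arm $a$ in direction $i$.

**Theorem 3.2 (Discrete spectral measures).**

1. *If $q\ge1$, then $\rho^*$ is the infimum of all $r$ for which there are a matrix $V\ge0$ and a row-stochastic matrix $P$ with positive entries such that*
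$$\omega_i\le\sum_jV_{ij}\omega_j\quad\text{for all }i,\qquad\sum_is_i^1\,V_{ij}^q\,P_{ij}^{1-q}\le r\,s_j^0\quad\text{for all }j.\tag{1}$$
*These constraints are jointly convex in $(V,P,r)$.*
2. *For each fixed rational $q\in(0,1)$, deciding whether $\rho^*>1$ is NP-hard when $d$ and rational $(\omega_i,s_i^0,s_i^1)$ are the input.*

To interpret (1), replace a storm $\omega_i$ by $(V_{ij}/P_{ij})\omega_j$ with probability $P_{ij}$. The first constraint says that the new storm is on average at least as large in each coordinate. The second says that the treated loss moved in this way is covered by $r$ times the untreated loss.

We now return to general $S$. Our estimator rests on the following geometric result.

**Proposition 3.3 (A universal sieve).** *For all large $k$ there is a finite set $\mathcal N_k\subset\mathcal N$, depending only on $d$ and $k$, with these properties for every $q>0$.*

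1. *For every norm $N$ with $N(\mathbf 1)=1$ and every 1-Lipschitz $\tau:\mathbb S\to[-1,1]$, some $N'\in\mathcal N_k$ satisfies*
$$\tau(\omega)N'(\omega)^q\ge\tau(\omega)N(\omega)^q-Ck^{-r_d}\qquad\text{for all }\omega\in\mathbb S.$$
2. *For i.i.d. pairs $(Z_i,\Theta_i)\in\mathbb R\times\mathbb S$ with $\mathbb EZ_1^2\le1$,*
$$\mathbb E\max_{N\in\mathcal N_k}\Big|\frac1k\sum_{i=1}^kZ_iN(\Theta_i)^q-\mathbb E[Z_1N(\Theta_1)^q]\Big|=\tilde O(k^{-r_d}).$$

The norm $N'$ need not be close to $N$. It only has to be large enough where $\tau>0$ and small enough where $\tau<0$. By convexity, distant points constrain each other only through the values of $N$ on hyperplanes between them. So it suffices to describe $N$ accurately on hyperplanes, which saves a dimension and gives the exponent $2/(d-2)$. Nearby points of opposite sign need more hyperplanes. They also need less accuracy, because $\tau$ is small there, and this trade-off gives $3/(d+1)$.

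**Algorithm 1: Estimation of the worst-case ratio**

*Input:* the data and a threshold $t\ge1$.

1. Split the data into halves $\mathcal D_1$ and $\mathcal D_2$.
2. On $\mathcal D_1$, compute estimates $\hat p\in[c,1-c]$, $\hat g\in[0,1/c]$ and $\hat\beta$. Put $\hat p_1=\hat p$ and $\hat p_0=1-\hat p$.
3. Let $\mathcal I=\{i\in\mathcal D_2:R_i>t\}$, $k=|\mathcal I|$ and $\hat q=\max\{\hat\beta-\alpha,1/k\}$. Compute
$$\hat\psi_{a,i}=\hat g(X_i,a,\Theta_i)+\frac{1\{D_i=a\}}{\hat p_a(X_i)}\Big(\frac{Y_i}{R_i^\alpha}-\hat g(X_i,a,\Theta_i)\Big),\qquad\hat A_a(N)=\frac1k\sum_{i\in\mathcal I}\hat\psi_{a,i}N(\Theta_i)^{\hat q}.$$
4. Let $\hat\rho(N)$ be $\hat A_1(N)/\hat A_0(N)$ clipped to $[c^2,c^{-2}]$, with the value $c^{-2}$ if $\hat A_0(N)\le0$.

*Return:* a maximizer $\hat N$ of $\hat\rho(N)$ over $\mathcal N_k$, and $\hat\rho=\hat\rho(\hat N)$. If $k$ is too small for Proposition 3.3, return $\hat\rho=1$.

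### 3.3 Non-asymptotic Analysis

Let $R_p$ be the $L^2(P_X)$ error of $\hat p$. Let $R_g$ be the larger of the two $L^2(P_X\otimes S_t)$ errors of $\hat g(\cdot,a,\cdot)$.

**Theorem 3.4 (Upper bound).** *Under Assumptions 2.1–2.3, for all large $k$,*
$$\mathbb E\big[|\hat\rho-\rho^*|\ \big|\ \mathcal D_1,|\mathcal I|=k\big]\le\tilde O(k^{-r_d})+O\Big(R_pR_g+\min\{1,|\hat\beta-\beta|\}+e(t)+W_1(S_t,S)^{\min\{1,q\}}\Big).$$
*The same bound holds with $\rho^*-\rho(\hat N)$ in place of $|\hat\rho-\rho^*|$.*

The second group of terms consists of nuisance errors and threshold biases, of the kinds that already occur for one fixed norm. The first term is the price of considering all norms.

To show that this price is unavoidable, we remove the other errors. For $k\le n$ and a known $t\ge1$, let $\mathcal P_{n,k}$ consist of the laws satisfying Assumptions 2.1–2.3 for which

- $p\equiv1/2$ and $P(R>t)=k/n$;
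- $e(t)=0$, and the limit in Assumption 2.2 holds exactly at $t$.

In the next three results, $c\le1/(5d)$, $k$ is large, and $c_1>0$ is a constant.

**Theorem 3.5 (Lower bound).** *On $\mathcal P_{n,k}$, every test of*
$$\rho^*\le1\qquad\text{against}\qquad\rho^*\ge1+c_1k^{-r_d}(\log k)^{-8}$$
*has worst-case error probabilities summing to at least $1/2$, even if $\beta$ is known.*

**Corollary 3.6 (Minimax rate).**
$$k^{-r_d}(\log k)^{-8}\ \lesssim\ \inf_{\hat\rho}\sup_{\mathcal P_{n,k}}\mathbb E|\hat\rho-\rho^*|\ \le\ \tilde O(k^{-r_d}).$$

Thus the exponent is $1/2$ for $d\le5$, then $3/(d+1)$ for $5\le d\le8$, and $2/(d-2)$ for $d\ge8$. For every $d\ge6$ it exceeds $2/(d-1)$, so the next result gives a strict separation.

**Proposition 3.7 (Estimating every norm is harder).** *Let $d\ge6$.*

1. *Every estimator $\tilde\rho(\cdot)$ satisfies $\sup_{\mathcal P_{n,k}}\mathbb E\sup_N|\tilde\rho(N)-\rho(N)|\ge c_1k^{-2/(d-1)}$.*
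2. *Run Algorithm 1 with the true $p,g,\beta$, but maximize over all norms. Under some laws in $\mathcal P_{n,k}$ with $\rho^*=1$, the output exceeds $1+c_1k^{-2/(d-1)}$ with probability tending to one.*

**Remark 3.8.** The lower bounds use spectral measures whose number of atoms grows with $k$. They concern general regular variation and do not apply to a model with a fixed number of factors.

## 4 Examples

The values below are exact calculations, rounded to three decimals. Let $U=Z_1e_1+Z_2e_2+Z_3\bar\omega$, where $\bar\omega=(1/2,1/2)$ and the $Z_i$ are independent Pareto variables of index $\beta$. Then $S$ is uniform on $\{e_1,e_2,\bar\omega\}$ (Zhang et al., 2023, Lemma 2.1). Take $g_0\equiv10$ and consider two treatments.

- Treatment A has $g_1=14$ on the axes and $g_1(\bar\omega)=1$.
- Treatment B has $g_1=6$ on the axes and $g_1(\bar\omega)=15$.

Put $z=N(\bar\omega)^q/(N(e_1)^q+N(e_2)^q)$. The two ratios are $(14+z)/(10+10z)$ and $(6+15z)/(10+10z)$. Monotonicity gives $z\ge2^{-q-1}$, with equality for $\ell_\infty$. Convexity gives $z\le\max\{1/2,2^{-q}\}$. Weighted $\ell_1$-norms give the values of $z$ between $1/2$ and $2^{-q}$. We use two of the pairs $(\alpha,\beta)$ from the experiments of Tan et al.

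| Treatment | $(\alpha,\beta)$ | $\ell_1$ | worst weighted $\ell_1$ | $\ell_\infty$ | $\rho^*$ |
|---|---|---|---|---|---|
| A | (1, 1.5) | 0.967 | 0.967 | 1.060 | 1.060 |
| A | (1, 2.5) | 0.967 | 1.060 | 1.205 | 1.205 |
| B | (1, 1.5) | 0.900 | 0.973 | 0.835 | 0.973 |
| B | (1, 2.5) | 0.900 | 0.900 | 0.735 | 0.900 |

The first row shows that checking every choice of units is not enough. Treatment B shows that benefit under every norm does not require benefit in every direction.

## 5 Conclusion

The sign of an extreme treatment effect can depend on the norm, and $\rho^*$ records whether a benefit survives every monotone choice. We found its minimax rate in every dimension, up to logarithms, and showed that it is easier to estimate than the family of ratios it maximizes.

Several questions remain. Algorithm 1 searches a very large set, and we do not have an efficient version. We take $\alpha$ as known. Our optimality result is stated in terms of the number of exceedances, and we have not determined the best rate in $n$ under second-order tail conditions.

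## A Proofs

### A.1 Identification Formula

**Proof of Proposition 3.1.** Both sides of the formula for $\theta$ are homogeneous of degree $-\alpha$ in $N$, and $\rho$ is scale-free. So assume $N\le\|\cdot\|$, which gives $\{N(U)>t\}\subset\{R>t\}$.

On $\{R>t\}$, Assumptions 2.1 and 2.3 give $\mathbb E[Y(a)\mid U]=R^\alpha(g_a(\Theta)+O(e(t)))$. By Karamata's theorem, the conditional moments of $R/t$ of any order below $\beta$ stay bounded. Hence $(R/t)^\alpha$ is uniformly integrable. The limit law does not charge $\{rN(\omega)=1\}$, so
$$\mathbb E\big[t^{-\alpha}Y(a)1\{N(U)>t\}\mid R>t\big]\to\int g_a(\omega)\int_{1/N(\omega)}^\infty\beta r^{\alpha-\beta-1}dr\,dS=\frac\beta qA_a(N).$$
Likewise, $P(N(U)>t\mid R>t)\to\int N^\beta dS$.

It remains to check that we may divide. If $N\in\mathcal N$, then $N(\omega)\ge\omega_j/(2d)$ for some $j$. Therefore
$$A_a(N)\ge c_0:=c^{1+\max\{1,q\}}(2d)^{-q}\qquad(N\in\mathcal N),\tag{2}$$
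and similarly $\int N^\beta dS>0$. ∎

**Proof of Theorem 3.2, part 1.** The map $(v,p)\mapsto v^qp^{1-q}$ is the perspective of a convex function, so it is convex. If (1) holds, then monotonicity, subadditivity and Jensen's inequality give
$$N(\omega_i)^q\le\Big(\sum_jV_{ij}N(\omega_j)\Big)^q\le\sum_jV_{ij}^qP_{ij}^{1-q}N(\omega_j)^q.$$
Multiplying by $s_i^1$ and summing gives $A_1(N)\le rA_0(N)$.

Conversely, suppose that (1) is infeasible for some $r>0$. Let $\mathcal Z$ be the set of vectors that dominate $(\sum_is_i^1V_{ij}^qP_{ij}^{1-q})_j$ for some $(V,P)$ obeying the first constraint. This set is nonempty, convex and upward closed, and it omits $rs^0$. Separation gives a nonzero $y\ge0$ with $r\langle s^0,y\rangle\le\inf_{z\in\mathcal Z}\langle z,y\rangle$.

Let $N=H_\Lambda$ with $\Lambda=\{\lambda\ge0:\langle\lambda,\omega_j\rangle\le y_j^{1/q}\text{ for all }j\}$. This set is compact because every coordinate is positive at some atom. By linear programming duality, some $V$ obeying the first constraint has $N(\omega_i)=\sum_jV_{ij}y_j^{1/q}$ for all $i$. For this $V$,
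$$\inf_P\sum_jV_{ij}^qy_jP_{ij}^{1-q}=N(\omega_i)^q,$$
as is seen by letting $P_{ij}$ approach proportionality to $V_{ij}y_j^{1/q}$. Hence $rA_0(N)\le r\langle s^0,y\rangle\le A_1(N)$. The middle term is positive, so $N\ne0$ and $\rho^*\ge r$. ∎

**Proof of Theorem 3.2, part 2.** We reduce from MAX-CUT. Take a graph on $\{1,\dots,v\}$ with maximum cut $\chi^*$, and a target integer $\chi$. Use the coordinates $0,\dots,v$. Put $\gamma=2^{-q}-1/2\in(0,1/2)$ and $y_i=N(e_i)^q$, and define
$$F(N)=\sum_{\text{edges }ij}\Big[N\Big(\frac{e_i+e_j}2\Big)^q-\frac{y_i+y_j}2\Big]-\sum_{i\ge1}(1+\deg i)\big[N(e_0+e_i)^q-y_0\big]-\gamma\Big(\chi-\frac12\Big)y_0.$$

If a set $E$ cuts at least $\chi$ edges, then $N(u)=\max\{u_0,\sum_{i\in E}u_i\}$ has $F(N)\ge\gamma/2$ and $\max_iy_i=1$.

Suppose instead that $\chi^*\le\chi-1$. For any $N$, each edge term is at most
$$\phi(y_i,y_j)=2^{-q}\big(y_i^{1/q}+y_j^{1/q}\big)^q-(y_i+y_j)/2.$$
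Since $q<1$, the function $\phi$ is convex and 1-Lipschitz in each argument. Also $\phi(y,y)=0$ and $\phi(y,0)=\gamma y$. A convex function on a cube is maximized at a vertex, so $\sum\phi\le\gamma\chi^*y_0$ on $[0,y_0]^v$. The second bracket in $F$ is at least $(y_i-y_0)_+$. Truncating each $y_i$ at $y_0$ therefore gives
$$F(N)\le-\frac\gamma2y_0-\sum_{i\ge1}(y_i-y_0)_+\le-\frac\gamma2\max_{i\ge0}y_i.$$

Write $F(N)=\sum_{l=1}^m\tau_lN(\omega_l)^q$ with distinct rational $\omega_l\in\mathbb S$. Since $N^q\le\max_iy_i$ on $\mathbb S$, rounding each $\tau_l$ to a rational within $\gamma/(4m)$ preserves both signs. Take $S$ uniform on these atoms, $g_0=1$ and $g_1(\omega_l)=1+b\tau_l$ for a small rational $b>0$. Then $\rho^*>1$ if and only if $\chi^*\ge\chi$. ∎

### A.2 Construction of the Sieve

Let $k$ be large. Put $\varepsilon=k^{-r_d}$ and $\kappa=\exp(-\log^2k)$, and define
$$K=\{\omega\in\mathbb S:\min_i\omega_i\ge\kappa\},\qquad\Delta_\kappa=\Delta\cap\kappa^2\mathbb Z^d.$$
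Then $\log|\Delta_\kappa|=O(\log^2k)$.

For $\Lambda\subset\Delta$, the function $H_\Lambda$ is 1-Lipschitz and at most 1 on $\mathbb S$. Each $\omega\in\mathbb S$ is within $2d\kappa$ of $\omega'=(1-d\kappa)\omega+\kappa\mathbf 1\in K$, so
$$|H_\Lambda(\omega)^q-H_\Lambda(\omega')^q|=O(\kappa^{\min\{1,q\}})=O(\varepsilon).\tag{3}$$

We use the theorem of Bronshtein and Ivanov (1975) in the following form. For $0<\eta\le1$, every compact convex subset of the Euclidean unit ball of $\mathbb R^m$ is within Hausdorff distance $\eta$ of the convex hull of at most $C_m\eta^{-(m-1)/2}$ of its points.

**Lemma A.1.** *Let $N\in\mathcal N$, let $V$ be a linear subspace of dimension $m\ge1$, and let $\varepsilon/2\le\eta\le1$. There is a set $\Lambda'\subset\Delta_\kappa$ of size $O(\eta^{-(m-1)/2}\log^{2d}k)$ such that $H_{\Lambda'}\le N$ on $\mathbb R^d_+$ and $N\le(1+\eta)H_{\Lambda'}$ on $V\cap K$.*

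*Proof.* Write $N=H_\Lambda$ with $\Lambda\subset\Delta$ convex. Cover $K$ by $O(\log^{2d}k)$ boxes $\prod_i[b_i,2b_i]$ with $b_i>0$. In one box, write $\omega=b\circ v$, where $\circ$ is the coordinatewise product and $v\in[1,2]^d$.

The set $\{b\circ\lambda/N(b):\lambda\in\Lambda\}$ lies in $\Delta$. Project it orthogonally onto the $m$-dimensional space $\{v:b\circ v\in V\}$. Apply the theorem with accuracy $\eta/(8\sqrt d)$ and lift the resulting points back to $\Lambda$. Since $\|v\|_2\le2\sqrt d$ and $N(b)\le N(\omega)$, the lifted points have support function at least $(1-\eta/4)N$ on the part of $V$ in the box.

Collect these points over all boxes and round their coordinates down to $\Delta_\kappa$. On $K$ we have $N\ge\kappa/2$, so rounding loses at most $\kappa^2\le\eta N/4$. Finally, $(1+\eta)(1-\eta/2)\ge1$. ∎

For $0<\delta\le1$, call the hyperplanes $\{u_j=e^{s\delta}u_i\}$, with $i\ne j$ and $s\in\mathbb Z$, the *$\delta$-walls*. Only $O(\delta^{-1}\log^2k)$ of them meet $K$. The next lemma shows that knowing $N$ on the walls controls its supporting functionals at all distant points.

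**Lemma A.2.** *Let $N=H_\Lambda$ and $F=H_{\Lambda'}\le N$. Suppose that $N\le(1+\eta)F$ at all points of $K$ on $\delta$-walls. Let $x,y\in K$ with $\|x-y\|\ge4\delta$, and let $\lambda\in\Lambda$ satisfy $\langle\lambda,x\rangle=N(x)$. Then*
$$\langle\lambda,y\rangle\le F(y)+2\eta N(y).$$

*Proof.* Let $i$ maximize and $j$ minimize the ratios $x_l/y_l$. Then $x_i/y_i\ge1$, and
$$2\delta\le\sum_l(y_l-x_l)_+\le1-x_j/y_j.$$
So $x'=(y_i/x_i)x$ satisfies $x'\le y$, $x_i'=y_i$ and $x_j'\le(1-2\delta)y_j$.

Consider $z=y+sx'$ as $s$ runs from 0 to 1. The ratio $z_j/z_i$ moves continuously from $y_j/y_i$ to at most $(1-\delta)y_j/y_i\le e^{-\delta}y_j/y_i$. Hence $z$ lies on a $\delta$-wall for some $s$. Also $z/\|z\|\in K$ by convexity, and $z\le2y$. For this $s$,
$$\langle\lambda,y\rangle+sN(x')=\langle\lambda,z\rangle\le N(z)\le F(z)+\eta N(z)\le F(y)+sN(x')+2\eta N(y).\qquad∎$$

**Definition of $\mathcal N_k$.** Put $\ell=\varepsilon^{1/3}$ and
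$$\delta_j=2^j\ell,\qquad\eta_j=\varepsilon/\delta_j,\qquad m_j=\delta_j^{-1}\eta_j^{-(d-2)/2}\log^{2d+3}k\qquad(0\le j\le J),$$
where $J$ is determined by $1/2<\delta_J\le1$. Thus $\eta_0=\ell^2$ and $m_0=\ell^{-(d-1)}\log^{2d+3}k$. Partition $K$ into $O(\ell^{-(d-1)})$ cells of diameter at most $\ell$.

A *code* consists of a union $B$ of cells and nonempty sets $\Lambda_0,\dots,\Lambda_J\subset\Delta_\kappa$, with $|\Lambda_j|\le m_j$ and $H_{\Lambda_0}(\mathbf 1)\ge1/2$. Given a code, define
$$G_0=H_{\Lambda_0},\qquad G_j=\min\big\{\max(G_{j-1},H_{\Lambda_j}),\ (1+4\eta_{j-1})G_{j-1}\big\},$$
$$N_j(u)=\max\{\langle\lambda,u\rangle:\ \lambda\in\Delta,\ \langle\lambda,y\rangle\le G_j(y)\text{ for all }y\in B\}.$$
Let $\mathcal N_k$ be the set of all $N_J$ obtained from codes.

We have $G_{j-1}\le G_j\le(1+4\eta_{j-1})G_{j-1}$, and $\Delta$ is closed under shrinking. It follows that
$$G_0\le N_{j-1}\le N_j\le(1+4\eta_{j-1})N_{j-1}\quad\text{on }\mathbb R^d_+.\tag{4}$$
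In particular, every $N_j$ belongs to $\mathcal N$.

**Proof of Proposition 3.3, part 1.** Write $N=H_\Lambda$, so that $\Lambda\subset\Delta$. Choose a code as follows.

- $B$ is the union of the cells that meet $\{\tau<0\}$.
- $\Lambda_0$ is given by Lemma A.1 with $V=\mathbb R^d$ and $\eta=\eta_0$.
- For $j\ge1$, $\Lambda_j$ is the union of the sets given by Lemma A.1 with $\eta=\eta_j$, over the $\delta_j$-walls that meet $K$.

The size limits hold for large $k$. On $K$, which contains $\mathbf 1/d$, we have $N\le(1+\eta_0)G_0\le2G_0$. So this is a code.

By induction, $G_j\le N$ for all $j$. Hence $N_J\le N$ on $B$, which proves the required inequality at points of $K$ where $\tau<0$.

Now fix $x\in K$ with $\tau(x)\ge0$, and take $\lambda\in\Lambda$ with $\langle\lambda,x\rangle=N(x)$. Let $j^*$ be the largest $j\le J$ with $\operatorname{dist}(x,B)\ge4\delta_j$, or $0$ if there is none. The distance to the empty set is infinite. We claim that
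$$\langle\lambda,y\rangle\le(1+4\eta_j)G_j(y)\qquad\text{for all }y\in B\text{ and }j\le j^*.\tag{5}$$
For $j=0$ this follows from $N\le(1+\eta_0)G_0$. For $1\le j\le j^*$, Lemma A.2 and $N\le2G_{j-1}$ give
$$\langle\lambda,y\rangle\le H_{\Lambda_j}(y)+4\eta_jG_{j-1}(y)\le(1+4\eta_j)\max(G_{j-1},H_{\Lambda_j})(y).$$
The induction hypothesis bounds $\langle\lambda,y\rangle$ by the other term in the minimum defining $G_j$. This proves (5).

By (4) and (5), $N_J(x)\ge N(x)/(1+4\eta_{j^*})$. If $j^*<J$, then $x$ is within $8\delta_{j^*}+\ell$ of a point where $\tau<0$, so $\tau(x)\le9\delta_{j^*}$. If $j^*=J$, the same bound holds because $\tau\le1$. Therefore
$$\tau(x)\big(N(x)^q-N_J(x)^q\big)\le9\delta_{j^*}\cdot4q\eta_{j^*}=36q\varepsilon.$$
The Lipschitz property of $\tau$ and (3) extend the inequality from $K$ to $\mathbb S$. ∎

**Proof of Proposition 3.3, part 2.** Let $\mathcal F$ be a finite class of functions bounded by $b$. Symmetrization and the sub-Gaussian maximal inequality give
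$$\mathbb E\max_{F\in\mathcal F}\Big|\frac1k\sum_iZ_iF(\Theta_i)-\mathbb E[Z_1F(\Theta_1)]\Big|\le2b\sqrt{2\log(2|\mathcal F|)/k}.\tag{6}$$
We write $N_J^q$ as a sum of $O(\log k)$ terms and apply (6) to each.

First consider $N_j^q-N_{j-1}^q$. By (4) it is $O(\eta_j)$ on $\mathbb S$. It is determined by $(B,\Lambda_0,\dots,\Lambda_j)$, so it ranges over a class of log-cardinality $\tilde O(m_0+\dots+m_j)$. Since $\eta_j$ decreases in $j$, its contribution is $\tilde O(\max_i\eta_i\sqrt{m_i/k})$.

Next consider $N_0^q$. Choose $I$ with $\eta_0/2<2^{-I}\le\eta_0$. For $0\le i\le I$, Lemma A.1 and (3) give a function $F_i$ within $O(2^{-i})$ of $N_0^q$ on $\mathbb S$, from a class of log-cardinality $\tilde O(2^{i(d-1)/2})$. Write
$$N_0^q=F_0+\sum_{i=1}^I(F_i-F_{i-1})+(N_0^q-F_I).$$
The last term contributes $\tilde O(\eta_0\sqrt{m_0/k})$. The others contribute $\tilde O(k^{-1/2}2^{i(d-5)/4})$. This is largest at $i=0$ or $i=I$, and so it is $\tilde O(k^{-1/2}+\eta_0\sqrt{m_0/k})$.

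Finally, up to the logarithmic factor in $m_j$,
$$\eta_j^2m_j=\varepsilon^2\delta_j^{-3}(\delta_j/\varepsilon)^{(d-2)/2}\le\varepsilon^2\max\big\{\varepsilon^{-(d+1)/3},\ \varepsilon^{-(d-2)/2}\big\}\le\varepsilon^2k.$$
The first inequality holds because a power of $\delta\in[\ell,1]$ is largest at an endpoint. The second is the definition of $r_d$. Since also $k^{-1/2}\le\varepsilon$, every contribution is $\tilde O(\varepsilon)$. ∎

### A.3 Non-asymptotic Analysis: Upper Bound

**Proof of Theorem 3.4.** All errors are at most $c^{-2}$, so we may assume $|\hat\beta-\beta|\le q/2$. Then $|x^{\hat q}-x^q|\le C|\hat\beta-\beta|$ on $[0,1]$. The scores have bounded second moments. Replacing $\hat q$ by $q$ therefore changes the $\hat A_a$ by $O(|\hat\beta-\beta|)$ in expected supremum norm over $\mathcal N$.

Put $p_1=p$ and $p_0=1-p$. On $\{R>t\}$,
$$\mathbb E[\hat\psi_a\mid X,U,\mathcal D_1]=g+(p_a/\hat p_a-1)(g-\hat g)+O(e(t)),$$
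where $g$ and $\hat g$ are evaluated at $(X,a,\Theta)$. By Cauchy–Schwarz, the conditional mean of $\hat\psi_aN(\Theta)^q$ is within $O(R_pR_g+e(t))$ of $\int g_aN^q\,dS_t$. The functions $g_aN^q$, $N\in\mathcal N$, are uniformly Hölder of order $\min\{1,q\}$. So this integral is within $O(W_1(S_t,S)^{\min\{1,q\}})$ of $A_a(N)$.

Given $\mathcal I$, the exceedances are i.i.d. Proposition 3.3(2) now shows that
$$\mathcal E=\max_a\max_{N\in\mathcal N_k}|\hat A_a(N)-A_a(N)|$$
has conditional mean bounded as in the theorem. By (2), if $\mathcal E\le c_0/2$ then $\max_{\mathcal N_k}|\hat\rho(N)-\rho(N)|\le C\mathcal E$. If $\mathcal E>c_0/2$, clipping gives the same inequality.

It remains to compare $\max_{\mathcal N_k}\rho$ with $\rho^*$. The function $\tau=g_1-\rho^*g_0$ is bounded and Lipschitz, and $\sup_{N(\mathbf 1)=1}\int\tau N^q\,dS=0$. Apply Proposition 3.3(1) to a constant multiple of $\tau$ and integrate against $S$. This gives $N'\in\mathcal N_k$ with $A_1(N')-\rho^*A_0(N')\ge-C\varepsilon$. By (2),
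$$\rho^*-C\varepsilon\le\max_{\mathcal N_k}\rho\le\rho^*.$$
Both claims follow. ∎

### A.4 Non-asymptotic Analysis: Lower Bounds

Let $m\ge1$, $w\le1/(3m)$ and $h\le w/20$. Let $y_1,\dots,y_M$ be the points of the grid $(1+6h\mathbb Z)^m$ in $[1+6h,1+w-6h]^m$, so that $M\asymp(w/h)^m$. Obtain $y_j^\pm$ by multiplying the last coordinate of $y_j$ by $e^{\pm h}$. Then $h/2\le\|y_j^\pm-y_j\|_2\le2h$.

Put $x_j=(1,y_j)$ and $x_j^\pm=(1,y_j^\pm)$ in $\mathbb R_+^{m+1}$, and call these three points *triple $j$*. Let $\sigma_j$ be the signed measure with mass $1$ at $x_j^\pm$ and mass $-2$ at $x_j$. We write $\sigma_j(F)=\int F\,d\sigma_j$.

**Lemma A.3.**

1. *$\sigma_j(N^q)\ge0$ for every norm $N$ and every $q>0$.*
2. *There are norms $N_E$, $E\subset\{1,\dots,M\}$, with values in $[1,2]$ on the triples and in $[2/9,1]$ at $e_1$. On the triples, $N_E=N_\emptyset$ except at the points $x_j^\pm$ with $j\in E$, where $N_E^q-N_\emptyset^q\ge h^2/C$. Moreover,*
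$$\sigma_j(N_E^q)\ge h^2/C\quad(j\in E),\qquad\sigma_j(N_E^q)\le Cwh^2\quad(j\notin E).$$

*Proof.* The point $x_j$ is the coordinatewise geometric mean of $x_j^\pm$. Cauchy–Schwarz gives $N(x_j)^2\le N(x_j^+)N(x_j^-)$, and the AM–GM inequality gives part 1.

For $z\in[1,1+w]^m$, the vector $\lambda_z=(1+m-\|z\|_2^2,\ 2(z-\mathbf 1))$ is nonnegative, with first coordinate in $[2/9,1]$. Let $Z_E$ consist of all the $y_j$, together with the $y_j^\pm$ for $j\in E$. Put $N_E=\max_{z\in Z_E}\langle\lambda_z,\cdot\rangle$. Expanding the squares gives
$$N_E(1,y)=1+\|y-\mathbf 1\|_2^2-\min_{z\in Z_E}\|y-z\|_2^2 .$$
For $j\notin E$, a nearest point of $Z_E$ to $y_j^\pm$ is $y_j$. For $j\in E$, the minimum at $y_j^\pm$ is zero. This proves the statements about values, and with part 1 it gives the bound for $j\in E$.

For $j\notin E$, $\sigma_j(N_E^q)$ is the second difference, with step $h$, of a function $s\mapsto(b_0+b_1e^s)^q$. Here $0\le b_1\le3w$, and $b_0+b_1e^s\in[1,2]$ for $|s|\le h$. Its second derivative is therefore $O(w)$. ∎

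**Lemma A.4.** *For every integer $T\ge1$ there are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $\{-T^{-2}\}\cup[0,1]$ that have the same first $T$ moments, with $\pi_1(\{-T^{-2}\})\ge1/4$.*

*Proof.* By the extremal property of Chebyshev polynomials, every polynomial $Q$ of degree at most $T$ satisfies
$$|Q(-T^{-2})|\le\cosh\big(T\operatorname{arccosh}(1+2T^{-2})\big)\max_{[0,1]}|Q|\le4\max_{[0,1]}|Q|.$$
By Hahn–Banach, evaluation at $-T^{-2}$ is represented on these polynomials by a signed measure $\mu_+-\mu_-$ on $[0,1]$ of total variation at most 4. The measures $\mu_+$ and $\mu_-+\delta_{-T^{-2}}$ have the same mass, which is at most 4. Normalize them. ∎

**The laws.** In all the laws below, $X$ is constant and $D$ is a fair coin. With probability $1-k/n$, we set $U=0$ and $Y(0)=Y(1)=0$. Otherwise $R/t$ is Pareto with index $\beta$, $\Theta\sim S$ independently, and $Y(a)/R^\alpha$ is Bernoulli with mean $g_a(\Theta)$.

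We take $g_0=1/2$ and $g_1=(1+\tau)/2$ with $|\tau|\le1/2$. We specify $\tau$ on the atoms of $S$ and extend it to $\mathbb S$ with the same bound and Lipschitz constant. The letter $b$ denotes a small positive constant.

A finitely supported measure $\nu$ on $\mathbb R_+^d\setminus\{0\}$ defines $S$ by giving $x/\|x\|$ a mass proportional to $\nu(\{x\})\|x\|^q$. Regarding $\tau$ as constant along rays, we then have
$$\rho(N)-1=\nu(\tau N^q)/\nu(N^q).$$
We use two families, indexed by $\xi\in[-1,1]^M$.

*Family I.* Take $m=d-1$, and put $u=h$. Let $\nu$ be counting measure on the triples, and let $\tau(x)=-bh\xi_j\sigma_j(\{x\})$ on triple $j$. Then
$$\nu(\tau N^q)=-bu\sum_j\xi_j\sigma_j(N^q).\tag{7}$$

*Family II.* Take $m=d-2$, and put $u=1$. For each $j$, place atoms as follows, with $x$ ranging over triple $j$.

| atom | mass under $\nu$ | value of $\tau$ |
|---|---|---|
| $(x,0)$ | $3-\xi_j\sigma_j(\{x\})$ | $b$ |
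| $(x,1)$ | $3$ | $-b$ |
| $(x_j,1/2)$ | $1+\xi_j\zeta_j$ | $0$ |

Here $\zeta_j=\sigma_j(\|\cdot\|^q)/\|(x_j,1/2)\|^q=O(h^2)$. This choice makes the total $S$-mass of the atoms with index $j$ independent of $\xi$. Since $N(x,0)\le N(x,1)$,
$$\nu(\tau N^q)\le-bu\sum_j\xi_j\sigma_j\big(N(\cdot,0)^q\big),\tag{8}$$
with equality if $N$ ignores the last coordinate.

In both families, $|\tau|\le2bu$, and directions with different values of $\tau$ are at distance $\gtrsim u$. So $g_1$ is $L$-Lipschitz for small $b$. Also $\int\omega_i\,dS\ge1/(5d)$. Indeed, every coordinate of every direction is at least $1/(2d)$, apart from the last coordinate in Family II. That coordinate is at least $1/(2d)$ on the directions of the atoms $(x,1)$, which carry $S$-mass at least $9/20$. For small $h$, these laws therefore belong to $\mathcal P_{n,k}$.

**Proof of Theorem 3.5.** If $r_d=1/2$, let $S$ be the point mass at $\mathbf 1/d$ and compare $g_1\equiv1/2$ with $g_1\equiv1/2+k^{-1/2}/10$. The Kullback–Leibler divergence between the two samples is at most $1/50$, so Pinsker's inequality gives the claim.

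Otherwise, let $T=\lceil\log k\rceil$ and $w=c_2T^{-2}$ for a small constant $c_2$.

- If $r_d=3/(d+1)$, use Family I with $h=wk^{-1/(d+1)}$.
- If $r_d=2/(d-2)$, use Family II with $h=wk^{-1/(d-2)}$.

In both cases $M\to\infty$ and $ku^2\lesssim M\lesssim k$. Draw the $\xi_j$ independently, either all from $\pi_0$ or all from $\pi_1$.

*Separation.* Under $\pi_0$, all $\xi_j\ge0$. Then (7), (8) and Lemma A.3(1) give $\rho^*\le1$.

Under $\pi_1$, the set $E=\{j:\xi_j=-T^{-2}\}$ has at least $M/5$ elements with probability tending to one. On that event, for small $c_2$,
$$-\sum_j\xi_j\sigma_j(N_E^q)\ge Mh^2\Big(\frac{T^{-2}}{5C}-Cw\Big)\gtrsim Mh^2T^{-2}.$$
Use the norm $N_E$, ignoring the last coordinate in Family II. Since $\nu(N_E^q)=O(M)$, we get
$$\rho^*-1\gtrsim uh^2T^{-2}\gtrsim k^{-r_d}T^{-8}.$$

*Indistinguishability.* Let $\Omega_j$ be the event that an observation is an exceedance whose direction has index $j$. Its probability is $O(k/(nM))$ and does not depend on $\xi$. Given $\Omega_j$, the observation has density $1+\xi_j\phi_j$ with respect to its law at $\xi=0$. Under that law, $\phi_j$ has mean zero and variance $v_j=O(u^2)$.

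Condition on which observations fall in each $\Omega_j$, and let $n_j$ be their number. The groups are then independent under both priors. In group $j$, the difference between the two mixture densities is
$$\sum_{s>T}\Big(\int\xi^s\,d(\pi_1-\pi_0)\Big)Q_s,$$
where $Q_s$ is the $s$-th elementary symmetric polynomial in the $n_j$ values of $\phi_j$. The $Q_s$ are orthogonal, with squared norms $\binom{n_j}{s}v_j^s$. So the squared total variation distance in group $j$ is at most $\sum_{s>T}\binom{n_j}{s}v_j^s$.

Since $n_j$ is binomial, $\mathbb E\binom{n_j}{s}\le(Ck/M)^s/s!$. By the triangle and Jensen inequalities, and because $ku^2\lesssim M$, the total variation distance between the two mixtures is at most
$$M\Big(\sum_{s>T}C^s/s!\Big)^{1/2}.$$
This tends to zero, because $T!$ grows faster than any power of $k$. Together with the separation, this proves the theorem. ∎

**Proof of Corollary 3.6.** Thresholding an estimator gives a test, so Theorem 3.5 and Markov's inequality give the lower bound.

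For the upper bound, use Algorithm 1 with $\hat p=1/2$, $\hat g=0$ and the Hill estimator above $t$. Outside an event of probability $O(e^{-k/C})$, each half of the data has at least $k/4$ exceedances. Their log-excesses are exactly exponential, so $\mathbb E\min\{1,|\hat\beta-\beta|\}=O(k^{-1/2})$. The other nuisance and bias terms in Theorem 3.4 vanish. ∎

**Proof of Proposition 3.7.** Take $m=d-1$, $w=1/(3m)$ and $h=c_3k^{-1/(d-1)}$. Then $M\asymp k$, and $k/M$ is small when the constant $c_3$ is small.

*Part 1.* For $\xi\in\{-1,1\}^M$, let $S_\xi$ give mass $1/2$ to $e_1$. Let it give mass $(2+\xi_j)/(8M)$ to the direction of $x_j^+$, and mass $(2-\xi_j)/(8M)$ to the direction of $x_j$. Put $\tau=0$ at $e_1$ and $\tau=b$ at the other atoms. These laws belong to $\mathcal P_{n,k}$, and
$$\rho_\xi(N)-1=\frac{b\,I_\xi(N)}{I_\xi(N)+N(e_1)^q/2},\qquad I_\xi(N)=\int_{\omega\ne e_1}N^q\,dS_\xi.$$
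For $N=N_E$, both terms in the denominator are of order one. Hence $|\rho_\xi-\rho_{\xi'}|\gtrsim|I_\xi-I_{\xi'}|$ at these norms.

Suppose that $\xi$ and $\xi'$ differ in $s$ places. After exchanging them if needed, the set $E=\{j:\xi_j>\xi'_j\}$ has at least $s/2$ elements. By Lemma A.3,
$$(I_\xi-I_{\xi'})(N_E)-(I_\xi-I_{\xi'})(N_\emptyset)\gtrsim h^2s/M.$$
Thus $\sup_N|\rho_\xi(N)-\rho_{\xi'}(N)|\gtrsim h^2s/M$. When $s=1$, the Kullback–Leibler divergence between the samples is $O(k/M)$. Assouad's lemma, applied to the $\xi$ whose $\rho_\xi$ is nearest to $\tilde\rho$, gives a risk of order at least $h^2$.

*Part 2.* Use Family I with $\xi=0$, so that $\rho\equiv1$. Let $E$ be the set of $j$ such that exactly one observation in $\mathcal I$ has index $j$, and this observation has the direction of $x_j^+$, $D=1$ and $Y>0$. Given $|\mathcal I|\asymp k$, the size of $E$ has mean of order $k$. By the bounded differences inequality, $|E|\gtrsim k$ with probability tending to one.

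Each of these observations has $\hat\psi_1-\hat\psi_0=1$. Lemma A.3 therefore gives
$$(\hat A_1-\hat A_0)(N_E)\ge(\hat A_1-\hat A_0)(N_\emptyset)+h^2/C.$$
The first term on the right is $O_P(k^{-1/2})$, which is $o_P(h^2)$ for $d\ge6$. Also $\hat A_0(N_E)=A_0(N_\emptyset)+o_P(1)$ is positive and of order one. Hence $\hat\rho(N_E)-1\gtrsim h^2$ with probability tending to one. ∎
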